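\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Source Seeking by Surge Force Tuning:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Nersesov, Ashrafiuon, Naseradinmousavi, and Krsti\'c state that their source seeker for underactuated vehicles is semi-globally practically asymptotically stable for every gain and every small yaw torque. We show that this statement is false: with a quadratic cost, any gain, and any sufficiently small torque, the vehicle can stay away from the source forever. We then give a short proof of a corrected theorem, for the rigid-body model with diagonal inertia and damping and a smooth, nonnegative, radially unbounded cost with one critical point. Stability holds for every positive torque under an explicit bound on the gain and the Hessian of the squared cost. Without that bound, any bounded set of initial states is covered by a small enough gain. The forced oscillation must be subtracted from the surge velocity unless the cost vanishes at the source. The proof rests on one Lyapunov identity in which the yaw rate does not appear.
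\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, underactuated vehicles, Lyapunov functions, sideslip, practical stability.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
A source seeking vehicle must find the minimum of a signal while measuring nothing but the signal itself. For a boat without a side thruster, Wang et al.\ \cite{wang} proposed a very simple law: hold the yaw torque constant, and use the measured signal to modulate a fast oscillating surge force. Their main result \cite[Theorem 3]{wang} asserts that the position and the linear velocity are then semi-globally practically asymptotically stable (SPAS), for every gain and all small torques.

The argument in \cite{wang} passes through a Lie series for a pull back system, a theorem on converging trajectories, shifted passivity, Matrosov's theorem, input-to-output stability, and a small-gain theorem. Our purpose is to replace this chain by a direct calculation. The theorem cannot be proved exactly as stated, because it is false. A turning boat slips outward, and the slip can cancel its progress toward the source. We therefore prove a corrected statement, and give a counterexample for each correction.

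\subsection{Related Results}
\textit{Seekers Without Sideslip.}
Tuning the forward speed of a steadily turning unicycle goes back to Zhang et al.\ \cite{zhang}, and was analyzed with Lie brackets by D\"urr et al.\ \cite{durr}. Suttner and Krsti\'c \cite{suttnerkrstic} treated the force-controlled unicycle. These vehicles have no sway velocity.

\textit{Seekers Driven by Oscillating Forces.}
Bullo \cite{bullo} developed averaging for mechanical systems under large, fast forces. Suttner \cite{suttner} applied it to extremum seeking, and states stability in variables from which the forced oscillation of the velocity has been removed. The recent torque-tuning design \cite{wang26} does the same. We adopt this change of variables. The seeker of \cite{wang} is cited in \cite{wang26,pettersen}, and we know of no other proof or earlier correction of its stability theorem.

\textit{Lyapunov Constructions.}
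Pettersen and Krsti\'c \cite{pettersen} stabilize a vessel by state feedback using a \emph{zero-sideslip point}, together with an energy proportional to the squared linear momentum. Both objects appear in our Lyapunov function. A cross term between gradient and velocity is classical for damped gradient systems \cite{haraux}, and its surge component is the auxiliary function in \cite{wang}. Making a Lyapunov function strict by a small perturbation \cite{malisoff} and removing an oscillation by a periodic corrector \cite[Section 10.4]{khalil} are also standard devices.

\subsection{Main Contributions}
All results concern the rigid-body model with diagonal inertia and damping.
\begin{enumerate}[1)]
\item We prove SPAS for every positive torque, for smooth, nonnegative, radially unbounded costs with one critical point, under the gain bound \eqref{eq:gain} and with the forced surge oscillation subtracted. If \eqref{eq:gain} is not assumed, a small gain covers any prescribed bounded set of initial states (Theorem~\ref{thm:main}).
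\item The proof is elementary and self-contained. Its core is the identity \eqref{eq:identity}, which treats surge and sway together. None of the six tools listed above is used.
\item We show that \cite[Theorem 3]{wang} fails for a quadratic cost, whatever the masses, dampings, and gain (Theorem~\ref{thm:false}). For vehicles satisfying \eqref{eq:sharp}, including the boat simulated in \cite{wang}, the constant in \eqref{eq:gain} is the largest one valid for all torques.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:average} and~\ref{sec:seeking} contain the whole stability proof. Section~\ref{sec:examples} and the Appendix contain the examples and counterexamples.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\nabla^2$ for the Hessian. The standard basis of $\mathbb R^2$ is $e_1,e_2$, and $R=R(\theta)$ is the planar rotation by $\theta$. The heading $\theta$ is taken modulo $2\pi$.

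\section{Problem Statement}\label{sec:problem}

\subsection{Vehicle Model}
The vehicle has position $p=[x,y]^\top$, heading $\theta$, body-frame velocity $v=[v_x,v_y]^\top$, and yaw rate $\omega$. It obeys
\begin{subequations}\label{eq:model}
\begin{align}
\dot p&=Rv,\qquad \dot\theta=\omega,\\
m_1\dot v_x&=m_2v_y\omega-d_1v_x+u_1,\label{eq:surge}\\
m_2\dot v_y&=-m_1v_x\omega-d_2v_y,\label{eq:sway}\\
m_3\dot\omega&=(m_1-m_2)v_xv_y-d_3\omega+u_2,\label{eq:yaw}
\end{align}
\end{subequations}
with arbitrary constants $m_i,d_i>0$. We put $M=\operatorname{diag}\{m_1,m_2\}$ and $D=\operatorname{diag}\{d_1,d_2\}$.

The model in \cite{wang} is introduced with a skew-symmetric Coriolis matrix and a positive definite damping matrix. For a rigid body, the Euler--Lagrange equations determine the Coriolis terms from the inertia. They are the terms in \eqref{eq:model} and in \cite[Section V]{wang}. We take the damping to be diagonal, as the proof of \cite[Theorem 3]{wang} does. Other Coriolis or damping matrices are not considered here.

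\subsection{Control Objective}
We call a cost $\rho:\mathbb R^2\to[0,\infty)$ \emph{admissible} if it is smooth and has exactly one critical point $p^\star$, which is a global minimizer. This is the hypothesis of \cite{wang}, and it is in force throughout. The control law of \cite{wang}, meant to bring $p$ near $p^\star$, is
\begin{equation}\label{eq:law}
u_1=\frac{k}{\varepsilon}\cos\Big(\frac t\varepsilon\Big)\rho(p),\qquad u_2=c,
\end{equation}
where $k,c,\varepsilon>0$.

\subsection{Partial-State Practical Stability}
We use the notion of \cite[Definition 3]{wang}.

\begin{definition}[SPAS]\label{def:spas}
The closed loop \eqref{eq:model}--\eqref{eq:law} is \emph{SPAS with respect to} an output $z$ if the following hold for every $r>0$.
\begin{enumerate}[1)]
\item For each $c_2>0$ there is $c_1>0$ such that $|z(t_0)|\le c_1$ implies $|z(t)|\le c_2$ for $t\ge t_0$.
\item For each $c_1>0$ there is $c_2>0$ such that the same implication holds.
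\item For all $c_1,c_2>0$ there is $T$ such that $|z(t_0)|\le c_1$ implies $|z(t)|\le c_2$ for $t\ge t_0+T$.
\end{enumerate}
Each implication is required for all $t_0\ge0$, all $\theta(t_0)$, all $|\omega(t_0)|\le r$, and all $\varepsilon$ below a threshold that depends on $r,c_1,c_2$.
\end{definition}

The assertion of \cite[Theorem 3]{wang} is that, for every admissible $\rho$, every $k>0$, and all sufficiently small $c>0$, the closed loop is SPAS with respect to $(p-p^\star,v)$.

\section{The Symmetric Product System}\label{sec:average}

\subsection{Momentum Coordinates}
Let $\tau=t/\varepsilon$. We subtract the forced oscillation from the velocity and pass to the momentum in the inertial frame:
\begin{equation}\label{eq:w}
w=v-\frac{k}{m_1}\rho(p)\sin\tau\;e_1,\qquad P=RMw.
\end{equation}
Equations \eqref{eq:surge}--\eqref{eq:sway} say that $\frac{d}{dt}(RMv)=R(u_1e_1-Dv)$. Since $P=RMv-k\rho\sin\tau\,Re_1$, the terms of order $1/\varepsilon$ cancel, and
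\begin{equation}\label{eq:P}
\dot P=-RDv-k\sin\tau\;R\big[(\nabla\rho^\top Rv)\,e_1+\rho\,\omega\,e_2\big].
\end{equation}
Thus $X=(p,P,\theta,\omega)$ satisfies $\dot X=F(X,t/\varepsilon)$, where $F$ is smooth, $2\pi$-periodic in its second argument, and independent of $\varepsilon$. Define
\begin{equation}
U(p)=\frac{k^2}{4m_1}\big(\rho(p)^2-\rho(p^\star)^2\big),\qquad g=R^\top\nabla U,\qquad H=R^\top(\nabla^2U)R.
\end{equation}
By admissibility, $U>0$ and $\nabla U\ne0$ away from $p^\star$. Substitute $v=w+(k\rho/m_1)\sin\tau\,e_1$ in $F$. The means of $\sin\tau$ and $\sin^2\tau$ are $0$ and $1/2$, so the mean $\bar F$ of $F$ over $\tau$ defines the system
\begin{equation}\label{eq:avg}
\dot p=Rw,\qquad \dot P=-R(Dw+g_1e_1),\qquad \dot\theta=\omega,\qquad
m_3\dot\omega=(m_1-m_2)w_1w_2-d_3\omega+c.
\end{equation}
This is the symmetric product system of \cite{wang}. In the rest of this section, a dot denotes the derivative along \eqref{eq:avg}.

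\subsection{Lyapunov Functions}
Our gain bound at a point $p$ is
\begin{equation}\label{eq:gain}
\frac{k^2}{4}\big\|\nabla^2(\rho^2)(p)\big\|<\kappa^\star,\qquad
\kappa^\star:=d_2\min\Big\{d_1,\ \frac{2m_1m_2}{m_1^2+m_2^2}(d_1+d_2)\Big\}.
\end{equation}
Its left side equals $m_1\|\nabla^2U(p)\|$. We have $\kappa^\star=d_1d_2$ exactly when
\begin{equation}\label{eq:sharp}
d_1(m_1-m_2)^2\le 2m_1m_2d_2.
\end{equation}
Set $\sigma=\sqrt{d_1/(d_1+d_2)}$, $\Gamma=(1+\sigma)/(1-\sigma)$, and
\begin{equation}
E=U+\frac{d_1+d_2}{2m_1d_2}|P|^2,\qquad V=E+\frac1{d_2}\nabla U^\top P.
\end{equation}
The sum $U+\nabla U^\top P/d_2$ is the first-order approximation to the value of $U$ at $p+P/d_2$, the zero-sideslip point of \cite{pettersen}. This explains why the sideslip term $g_2w_2$ in $\dot U$ drops out of $\dot V$.

\begin{lemma}\label{lem:V}
Let $\ell>0$ and $0<\kappa<\kappa^\star$, and suppose that $m_1\|\nabla^2U\|\le\kappa$ on $S=\{U\le\ell\}$. Then there is $a>0$ such that, whenever $p\in S$,
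\begin{equation}\label{eq:three}
\dot V\le-a\,(g_1^2+|w|^2),\qquad |g|^2\le\frac{2\kappa}{m_1}U,\qquad |V-E|\le\sigma\sqrt{\frac{\kappa}{d_1d_2}}\;E.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=m_2/m_1$. By \eqref{eq:avg},
\begin{align*}
d_2\dot U&=d_2g_1w_1+d_2g_2w_2,\\
\tfrac{d}{dt}(\nabla U^\top P)&=w^\top HMw-d_1g_1w_1-d_2g_2w_2-g_1^2,\\
\tfrac{d_1+d_2}{2m_1}\,\tfrac{d}{dt}|P|^2&=-(d_1+d_2)\big(d_1w_1^2+\mu d_2w_2^2+g_1w_1\big).
\end{align*}
Adding the three lines gives
\begin{equation}\label{eq:identity}
d_2\dot V=-(g_1+d_1w_1)^2-d_1d_2w_1^2-\mu d_2(d_1+d_2)w_2^2+w^\top HMw.
\end{equation}
The last term satisfies
\[
w^\top HMw\le\kappa\,|w|\,\frac{|Mw|}{m_1}\le\frac\kappa2\Big(|w|^2+\frac{|Mw|^2}{m_1^2}\Big)=\kappa w_1^2+\kappa\,\frac{1+\mu^2}{2}\,w_2^2.
\]
The condition $\kappa<\kappa^\star$ says that $\kappa<d_1d_2$ and $\kappa(1+\mu^2)/2<\mu d_2(d_1+d_2)$. So $\dot V$ is bounded above by a negative definite quadratic form in $(g_1,w_1,w_2)$, which is the first inequality.

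For the second, let $L=\kappa/m_1$, $p\in S\setminus\{p^\star\}$, and $\varphi(s)=U(p-s\nabla U(p))$. Then $\varphi'(0)=-|g|^2<0$. Until $\varphi$ returns to $\varphi(0)$, the ray stays in $S$, and Taylor's formula gives $\varphi(s)\le U(p)-(s-Ls^2/2)|g|^2$. Hence there is no return before $s=2/L$, and $\varphi(1/L)\ge0$ yields $|g|^2\le2LU$.

Finally, by the second inequality and the arithmetic--geometric mean inequality,
\[
|V-E|\le\frac{|P|}{d_2}\sqrt{\frac{2\kappa U}{m_1}}\le\sqrt{\frac{\kappa}{d_2(d_1+d_2)}}\;E=\sigma\sqrt{\frac{\kappa}{d_1d_2}}\;E.\qedhere
\]
\end{proof}

The torque has played no part so far. Its role is to turn the vehicle, which supplies the term $g_2^2$ missing from the bound on $\dot V$.

\begin{lemma}\label{lem:strict}
Let $c,\ell>0$. Suppose that $S=\{U\le\ell\}$ is compact and that \eqref{eq:gain} holds on $S$. Then there are a smooth function $\mathcal V(X)$ and $b>0$ such that, for $E\le\ell$ and all $\theta,\omega$,
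\begin{equation}
E\le\mathcal V\le\Gamma E,\qquad \dot{\mathcal V}\le-b\,(|\nabla U|^2+|P|^2).
\end{equation}
\end{lemma}

\begin{proof}
By compactness, Lemma~\ref{lem:V} applies for some $\kappa$. Put $s=d_3\omega/c$ and
\[
W=\frac{d_3}{c}\,\frac{s}{1+s^2}\,g_1g_2+\frac{m_3}{d_3}\,|g|^2\arctan s.
\]
On $\{E\le\ell\}$ the quantities $g,w,H$ are bounded. From \eqref{eq:avg} we have $\dot g=\omega[g_2,-g_1]^\top+Hw$, and
\[
\tfrac{d}{dt}(g_1g_2)=\omega(|g|^2-2g_1^2)+O(|g||w|),\qquad
\tfrac{d}{dt}|g|^2=O(|g||w|),\qquad
\tfrac{m_3}{d_3}\dot s=1-s+O(|w|^2),
\]
with constants independent of $\theta$ and $\omega$. In particular, $s/(1+s^2)$ has a bounded time derivative. Therefore, for some constant $C$,
\[
\dot W=\frac{s^2+1-s}{1+s^2}\,|g|^2+O\big(|g|(|g_1|+|w|)\big)\ge\frac14|g|^2-C(g_1^2+|w|^2),
\]
where we used that the fraction is at least $1/2$, and Young's inequality. By \eqref{eq:three}, $|W|=O(|g|^2)=O(E)$. Since $\kappa<d_1d_2$, we can choose $\eta>0$ so small that $|V-\eta W-E|\le\sigma E$ and $\eta C<a$. Then $\mathcal V=(V-\eta W)/(1-\sigma)$ has both properties.
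\end{proof}

\section{Source Seeking Under a Gain Bound}\label{sec:seeking}

\subsection{The Corrected Theorem}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:model}--\eqref{eq:law} with any $c>0$ and an admissible, radially unbounded cost $\rho$. Let $z=(p-p^\star,w)$, with $w$ as in \eqref{eq:w}.
\begin{enumerate}[(a)]
\item If \eqref{eq:gain} holds at every point, then the closed loop is SPAS with respect to $z$. Of the constants in Definition~\ref{def:spas}, only the threshold for $\varepsilon$ depends on $r$.
\item Without assuming \eqref{eq:gain}, for every $\Delta>0$ there is $\hat k>0$ such that, for each $k\in(0,\hat k)$, the three conditions of Definition~\ref{def:spas} hold for $z$ with $r\le\Delta$ and $c_1\le\Delta$.
\end{enumerate}
If $\rho(p^\star)=0$, both statements also hold for $z=(p-p^\star,v)$.
\end{theorem}

\subsection{Stability Analysis}
All three conditions follow from one estimate for the actual closed loop. The estimate does not require radial unboundedness.

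\begin{proposition}\label{prop:estimate}
Assume the hypotheses of Lemma~\ref{lem:strict}, and let $0<\delta<\ell$. There is $\nu>0$, and for each $r>0$ there is $\hat\varepsilon>0$, with the following property. If $\varepsilon<\hat\varepsilon$, every solution of \eqref{eq:model}--\eqref{eq:law} with $|\omega(t_0)|\le r$ and $\Gamma E(t_0)+\delta<\ell$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:estimate}
E(t)\le\max\{\Gamma E(t_0)-\nu(t-t_0),\,0\}+\delta.
\end{equation}
\end{proposition}

\begin{proof}
As long as $E\le\ell$, the variables $p,P,v$ are bounded, and then so is $\omega$, by \eqref{eq:yaw}. Thus $X$ stays in a compact set that depends on $r$ but not on $\varepsilon$ or $t_0$. The function
\[
\chi(X,\tau)=\int_0^\tau\nabla\mathcal V(X)^\top\big(F(X,s)-\bar F(X)\big)\,ds
\]
is smooth and periodic in $\tau$. Along the closed loop, $Y(t)=\mathcal V(X)-\varepsilon\chi(X,t/\varepsilon)$ therefore satisfies
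\[
Y=\mathcal V+O(\varepsilon),\qquad
\dot Y=\nabla\mathcal V^\top\bar F-\varepsilon\,\nabla_X\chi^\top F\le-b\,(|\nabla U|^2+|P|^2)+O(\varepsilon).
\]
Let $2\nu>0$ be the minimum of $b(|\nabla U|^2+|P|^2)$ over the compact set $\{(p,P):\delta/(4\Gamma)\le E\le\ell\}$. Choose $\hat\varepsilon$ so that the two error terms are at most $\delta/4$ and $\nu$, respectively. Then $Y\ge\delta/2$ implies $E\ge\delta/(4\Gamma)$, and hence $\dot Y\le-\nu$. It follows that
\[
Y(t)\le\max\{Y(t_0)-\nu(t-t_0),\,\delta/2\}.
\]
Since $E-\delta/4\le Y\le\Gamma E+\delta/4$, this gives \eqref{eq:estimate} for as long as $E\le\ell$. The right side of \eqref{eq:estimate} is less than $\ell$. So $E$ never reaches $\ell$, and the solution exists for all $t\ge t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $U$ is positive definite about $p^\star$ and radially unbounded, and $|P|=|Mw|$. Hence $\alpha_1(|z|)\le E\le\alpha_2(|z|)$ for some class-$\mathcal K_\infty$ functions $\alpha_1,\alpha_2$.

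(a) Proposition~\ref{prop:estimate} applies with arbitrarily large $\ell$. For conditions 1) and 2), choose $\delta$ and the free constant so that $\Gamma\alpha_2(c_1)+\delta\le\alpha_1(c_2)$. For condition 3), take $\delta=\alpha_1(c_2)$ and $T=\Gamma\alpha_2(c_1)/\nu$.

(b) We first let the damping remove the initial momentum. Let $k<1$, $\lambda=\min\{d_1/m_1,d_2/m_2\}$, $m=\min\{m_1,m_2\}$, and $A=\|M\|\Delta$. Take $|z(t_0)|\le\Delta$ and $|\omega(t_0)|\le\Delta$. As long as
\begin{equation}\label{eq:box}
|P|\le A+1,\qquad |p-p^\star|\le\Delta+\frac{A}{\lambda m}+1,
\end{equation}
the variables $v$ and $\omega$ are bounded uniformly in $k$ and $\varepsilon$. Then \eqref{eq:P} gives $\dot P=-RDw+O(k)$, while $P^\top RDw\ge\lambda|P|^2$ and $|\dot p|\le|P|/m+O(k)$. Consequently,
\[
|P(t)|\le Ae^{-\lambda(t-t_0)}+O(k),\qquad |p(t)-p^\star|\le\Delta+\frac{A}{\lambda m}+O\big(k(t-t_0)\big).
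\]
For small $k$, the bounds \eqref{eq:box} thus persist until $t_1=t_0+\lambda^{-1}\ln(1/k)$. At that time $|P|=O(k)$, so $E(t_1)\le Bk^2$ with $B$ independent of $k$, $\varepsilon$, and the solution.

Put $\ell=(\Gamma B+1)k^2$. The compact set $\{U\le\ell\}$ does not depend on $k$, so \eqref{eq:gain} holds on it for small $k$. Now use Proposition~\ref{prop:estimate} with sufficiently small $\delta<k^2$. Applied from time $t_1$, it gives conditions 2) and 3). Applied from time $t_0$ with small $c_1$, it gives condition 1).

If $\rho(p^\star)=0$, then $|v-w|\le k\rho(p)/m_1$ shows that each of $|(p-p^\star,v)|$ and $|(p-p^\star,w)|$ is bounded by a class-$\mathcal K_\infty$ function of the other, uniformly for bounded $k$. The last assertion follows.
\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

\subsection{The Simulated Boat}
The boat in \cite[Section V]{wang} has $m_1=1.412$, $m_2=1.982$, $d_1=3.436$, and $d_2=12.99$. It satisfies \eqref{eq:sharp}, with $\kappa^\star=d_1d_2>44.63$ and $\Gamma<2.686$. The cost is $\rho=(x-2)^2+\frac12(y-3)^2+1$, for which $|\nabla\rho|^2\le4(\rho-1)$ and $\|\nabla^2\rho\|=2$. The left side of \eqref{eq:gain} is then at most $k^2(3\rho-2)$, so \eqref{eq:gain} holds on $\{\rho\le15.52\}$ when $k\le1$.

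The boat starts from rest at $t_0=0$ with $\rho=9.5$, and $\Gamma(9.5^2-1)<15.52^2-1$. Proposition~\ref{prop:estimate} therefore gives practical convergence from this state, as $\varepsilon\to0$, for every $k\in(0,1]$ and $c>0$. This agrees with the reported simulations.

\subsection{Why the Corrections Are Needed}
Theorem~\ref{thm:main}(a) adds three things to \cite[Theorem 3]{wang}: a gain bound, the shift from $v$ to $w$, and a condition at infinity. None of them can simply be deleted. The next proposition, proved in the Appendix, accounts for the gain bound.

\begin{proposition}\label{prop:orbit}
Let $\rho$ be radially symmetric about $p^\star=0$, and write $m_1\nabla U(p)=h(|p|)\,p$. Suppose that $h(r_0)=d_1d_2$ and $h'(r_0)\ne0$ for some $r_0>0$. Then, for each sufficiently small $c>0$ and all sufficiently small $\varepsilon$ (depending on $c$), the closed loop has a solution with $|p(t)|\ge r_0/2$ for all $t\ge0$. Along these solutions, $(p,v,w,\omega)$ is bounded uniformly in $\varepsilon$.
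\end{proposition}

\begin{theorem}\label{thm:false}
Fix any vehicle \eqref{eq:model} and any $k>0$.
\begin{enumerate}[(a)]
\item For $\rho(p)=|p|^2$ and all sufficiently small $c>0$, the closed loop is SPAS neither with respect to $(p,v)$ nor with respect to $(p,w)$. In particular, \cite[Theorem 3]{wang} is false.
\item For every $\kappa>d_1d_2$, the same failure occurs for an admissible, radially unbounded cost with $\frac{k^2}{4}\|\nabla^2(\rho^2)\|<\kappa$ everywhere. Hence, under \eqref{eq:sharp}, the constant $\kappa^\star$ in Theorem~\ref{thm:main}(a) cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
The solutions in Proposition~\ref{prop:orbit} violate condition 3) of Definition~\ref{def:spas}, so it suffices to find $r_0$. In (a), $h(r)=k^2r^2$ and $r_0=\sqrt{d_1d_2}/k$. In (b), take
\begin{equation}\label{eq:cost}
\rho(p)=\Big[1+\frac{4\kappa}{k^2}\Big(\frac{|p|^2}{2}-\ln\cosh|p|\Big)\Big]^{1/2}.
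\end{equation}
Then $h(r)=\kappa(1-r^{-1}\tanh r)$ increases from $0$ to $\kappa$, with $h'(r)>0$ for $r>0$. The eigenvalues of $m_1\nabla^2U$ are $h(|p|)$ and $\kappa\tanh^2|p|$, and both lie in $[0,\kappa)$.
\end{proof}

\begin{remark}[The velocity shift]
Suppose that Theorem~\ref{thm:main}(a) applies and $\rho(p^\star)>0$, as for \eqref{eq:cost} with $0<\kappa<\kappa^\star$. Then $w$ and $p-p^\star$ become small. By \eqref{eq:w}, $v_x$ keeps oscillating with amplitude close to $k\rho(p^\star)/m_1$, however small $\varepsilon$ is. So the closed loop is not SPAS with respect to $(p-p^\star,v)$.
\end{remark}

\begin{remark}[The condition at infinity]
Let $\psi=2+3\tanh y$ and $\rho=|(2+\tanh x)e^{i\psi}-2|^2$. The complex-valued map inside the modulus is a local diffeomorphism whose only zero is at $x=\psi=0$, so $\rho$ is admissible. Both $\rho$ and $\nabla^2(\rho^2)$ are bounded. For small $k$, Lemma~\ref{lem:V} therefore applies with $S=\mathbb R^2$ and $\kappa=O(k^2)$. Solutions of \eqref{eq:avg} then satisfy $E(t)\le(1+O(k))E(0)$, and so exist for all $t\ge0$.

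Start from rest at $t_0=0$ with $x=0$ and $\psi=3\pi/2$, where $\rho=8$. The line $\psi=\pi$ separates this point from the source, and $\rho>9$ on it. For small $k$, the solution of \eqref{eq:avg} never crosses this line. As $\varepsilon\to0$, the closed-loop solution $X(t)$ converges to that of \eqref{eq:avg} uniformly on bounded time intervals \cite[Theorem 10.4]{khalil}. Hence condition 3) fails, although \eqref{eq:gain} holds everywhere.
\end{remark}

\section{Conclusions}
For the rigid-body model \eqref{eq:model}, the surge-tuned seeker is not SPAS for all admissible costs and gains. With a radially unbounded admissible cost and the bound \eqref{eq:gain}, it is SPAS in the position and shifted velocity for every positive torque, and the reason is the identity \eqref{eq:identity}. We have not determined the best gain bound for a fixed torque, or for vehicles that violate \eqref{eq:sharp}.

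\appendices
\section{Proof of Proposition~\ref{prop:orbit}}
Let $\xi=R^\top p$ and $Z=(\xi,w,\omega)$. By radial symmetry, the closed loop reduces to a system $\dot Z=G(Z,t/\varepsilon)$ that does not involve $\theta$. By \eqref{eq:avg}, its mean $\bar G$ is given by
\begin{gather*}
\dot\xi_1=w_1+\omega\xi_2,\qquad \dot\xi_2=w_2-\omega\xi_1,\qquad m_2\dot w_2=-m_1\omega w_1-d_2w_2,\\
m_1\dot w_1=m_2\omega w_2-d_1w_1-\frac{h(|\xi|)}{m_1}\xi_1,\qquad m_3\dot\omega=(m_1-m_2)w_1w_2-d_3\omega+c.
\end{gather*}
We look for an equilibrium with $\omega,\xi_2>0$, which is a circular motion about the source. The first three right-hand sides are affine in $(w_1,w_2,\xi_1)$, with determinant $-d_2\omega\ne0$. They vanish exactly when
\begin{equation}\label{eq:circle}
w_1=-\omega\xi_2,\qquad w_2=\frac{m_1}{d_2}\omega^2\xi_2,\qquad \xi_1=\frac{m_1}{d_2}\omega\xi_2.
\end{equation}
The last two right-hand sides then equal $-(\omega\xi_2/d_2)\Psi_1$ and $-\Psi_2$, where
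\begin{align*}
\Psi_1&=h\Big(\xi_2\sqrt{1+m_1^2\omega^2/d_2^2}\Big)-d_1d_2-m_1m_2\omega^2,\\
\Psi_2&=d_3\omega+\frac{m_1(m_1-m_2)}{d_2}\omega^3\xi_2^2-c.
\end{align*}
At $(\xi_2,\omega,c)=(r_0,0,0)$, the map $\Psi=(\Psi_1,\Psi_2)$ vanishes, and its Jacobian in $(\xi_2,\omega)$ is $\operatorname{diag}\{h'(r_0),d_3\}$. For small $c>0$, the implicit function theorem gives a zero of $\Psi$ with nonsingular Jacobian, $\xi_2=r_0+O(c)$, and $\omega=c/d_3+O(c^2)>0$. Together with \eqref{eq:circle}, this is a zero $Z_c$ of $\bar G$ with $|\xi|>3r_0/4$. The Jacobian of $\bar G$ at $Z_c$ is nonsingular, because the eliminated $3\times3$ block is nonsingular and its Schur complement is the Jacobian of $\Psi$ up to nonzero row factors.

Fix such a $c$. Near $Z_c$, the time-$2\pi$ map of $dZ/d\tau=\varepsilon G(Z,\tau)$ has the form $Z\mapsto Z+2\pi\varepsilon N(Z,\varepsilon)$, where $N$ is smooth and $N(Z,0)=\bar G(Z)$. The implicit function theorem now gives a fixed point $Z_c+O(\varepsilon)$. The corresponding periodic solution stays within $O(\varepsilon)$ of $Z_c$ for all time. Since $|p|=|\xi|$, and $v$ is given by \eqref{eq:w}, the proposition follows.\qed

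\begin{remark}
On the circle \eqref{eq:circle}, the descent term $g_1w_1$ and the sideslip term $g_2w_2$ in $\dot U$ cancel, and both are of order $c^2$. Reducing the torque therefore does not make the sway negligible, as the small-gain step in \cite{wang} would require.
\end{remark}

\begin{thebibliography}{11}

\bibitem{wang} B. Wang, S. Nersesov, H. Ashrafiuon, P. Naseradinmousavi, and M. Krsti\'c, ``Underactuated source seeking by surge force tuning: Theory and boat experiments,'' \emph{IEEE Trans. Control Syst. Technol.}, 2023. Statements are cited from arXiv:2205.04589.

\bibitem{zhang} C. Zhang, D. Arnold, N. Ghods, A. Siranosian, and M. Krsti\'c, ``Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity,'' \emph{Syst. Control Lett.}, vol. 56, pp. 245--252, 2007.

\bibitem{durr} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer, and K. H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol. 49, pp. 1538--1552, 2013.

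\bibitem{suttnerkrstic} R. Suttner and M. Krsti\'c, ``Acceleration-actuated source seeking without position and velocity sensing,'' \emph{IFAC-PapersOnLine}, vol. 53, no. 2, 2020.

\bibitem{bullo} F. Bullo, ``Averaging and vibrational control of mechanical systems,'' \emph{SIAM J. Control Optim.}, vol. 41, pp. 542--562, 2002.

\bibitem{suttner} R. Suttner, ``Extremum seeking control for a class of mechanical systems,'' arXiv:2112.09184, 2021.

\bibitem{wang26} B. Wang, ``Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks,'' arXiv:2607.02458, 2026.

\bibitem{pettersen} K. Y. Pettersen and M. Krsti\'c, ``Control of underactuated surface vessels---Part I: Stabilization in polar coordinates,'' arXiv:2611.28620, 2026.

\bibitem{haraux} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol. 144, pp. 313--320, 1998.

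\bibitem{malisoff} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}. London: Springer, 2009.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Upper Saddle River, NJ: Prentice Hall, 2002.

\end{thebibliography}

\end{document}
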